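# The Limits of Structural Risk Minimization for $L_p$ Prediction of Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of a bounded stationary $\beta$-mixing process under the loss $|x-y|^p$, $1<p<\infty$. The best predictor based on $d$ past values is assumed Hölder smooth, and no densities are assumed. For every smoothness and every algebraic or exponential mixing rate, we determine the minimax exponent of the excess loss, and the best exponent obtainable by choosing among empirical minimizers over spline classes. The two agree only when $p\ge2$ and the mixing is exponential. In all other cases the lower bound for model selection also holds for ReLU networks with one hidden layer, even if an oracle chooses their size. It holds as well for any hierarchy whose first class contains zero, if the penalty grows at a specified rate with the pseudo-dimension. Clipping successive approximations closes the gap. A hold-out version does so up to logarithms, without knowledge of the smoothness or the mixing rate.

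**Keywords:** time series prediction, structural risk minimization, minimax rates, mixing processes

## 1. Introduction

Structural risk minimization (SRM) fits each class in a hierarchy and chooses among the fits by penalizing their dimension (Vapnik, 1982). For independent data and square loss, such procedures attain minimax rates (Barron, Birgé, & Massart, 1999). Modha and Masry (1998) and Meir (2000) brought complexity regularization to mixing time series. Meir treated $L_p$ losses, algebraic mixing and general classes of finite pseudo-dimension. He left open what the minimax rates are, and whether adaptive model selection reaches them.

In this work we answer both questions for bounded processes, Hölder smooth optimal predictors and $1<p<\infty$. Let $d$ be the memory size, $s$ the smoothness and $r$ the algebraic mixing exponent, and put
$$\gamma=d/s,\qquad \bar p=\min(p,2),\qquad \theta=r/(1+r).$$
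Exponential mixing is denoted by $r=\infty$, $\theta=1$. The best rates have the form $N^{-\rho}$, up to logarithms, with the exponents
$$\rho_{\rm sel}=\frac{\bar p}{\bar p/\theta+\gamma},\qquad 
\rho(\nu)=\min\Big\{\theta,\ \frac2{2+\gamma},\ \frac{\bar p}{(\bar p-1)\nu+\gamma}\Big\}.\tag{1}$$

The first belongs to model selection. SRM attains it on splines once its penalty is suitably reduced. When $p<2$ or $r<\infty$, no rule for choosing among the empirical minimizers does better, whether it uses penalties, cross-validation or the true distribution.

The minimax exponent is $\rho(\nu)$ with $\nu=\max(2,1/\theta)$. It becomes $\rho(2)$ if $d$ past values predict as well as the entire past. Comparing the entries of (1) shows that $\rho_{\rm sel}<\rho(\nu)$ unless $p\ge2$ and $r=\infty$. In particular, least squares on splines misses the minimax rate under every algebraic mixing rate, however fast. Here are two examples.

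| Setting | Meir (2000), Eq. (25), $q=1$ | $\rho_{\rm sel}$ | Minimax |
|---|---|---|---|
| $p=2$, $s=d$, $r=3$ | below $1/6$ | $6/11$ | $2/3$ |
| $p=3/2$, $s=d/4$, geometric mixing | $1/12$ | $3/11$ | $3/10$ |

The gap arises because the fine detail of a smooth function has small amplitude. A standard class that can represent this detail can also fit noise of unit amplitude at the same resolution, and a dimension count does not distinguish the two. Our optimal estimator bounds the amplitude separately at each resolution.

The closest earlier work, besides Meir's, is that of Deb and Mukherjee (2024) on empirical processes under algebraic mixing, and of Vijaykumar (2021) on fast rates for $L_p$ loss with independent data. Remarks 2 and 4 give detailed comparisons.

Section 2 states the problem, and Section 3 gives the uniform convergence results we need. Section 4 constructs the processes used in all the lower bounds. Section 5 treats model selection, and Section 6 the minimax rates. Section 7 concludes. Two proofs are deferred to the appendix.

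## 2. The prediction problem

Let $(X_t)$ be stationary with $|X_t|\le1$. Write $W_t=(X_{t-d},\dots,X_{t-1})$ and $V_t=(W_t,X_t)$. We observe $V_1,\dots,V_N$. A *predictor* is a measurable map $f:[-1,1]^d\to[-1,1]$. Its loss is $L(f)=\mathbb E|X_t-f(W_t)|^p$, with empirical counterpart $\hat L_N(f)$. If $f^*$ minimizes $L$, the excess loss is $\mathcal E(f)=L(f)-L(f^*)$. As in Meir (2000), an estimator $\hat f$ returns a predictor and is judged by $\mathbb E\,\mathcal E(\hat f)$.

Let $\beta_\tau$ be the total variation distance between the law of $(X_{-\infty}^0,X_\tau^\infty)$ and the product of its two marginals. Let $\mathcal H$ be the set of predictors whose Hölder norm of order $s>0$ is at most a fixed $R>0$. Thus their derivatives up to order $\lceil s\rceil-1$ are bounded, and the highest ones are Hölder continuous with exponent $s+1-\lceil s\rceil$.

*Definition 1.* Fix $B_0,B_1,\kappa>0$. For $0<r<\infty$, the class $\mathcal P_r$ consists of the processes with $f^*\in\mathcal H$ and $\beta_\tau\le B_0\tau^{-r}$ for all $\tau\geq1$. For $\mathcal P_\infty$ the mixing condition is $\beta_\tau\le B_0\exp(-B_1\tau^\kappa)$. The subclass $\mathcal P_r^0$ consists of the processes with *finite memory* $d$, meaning that no function of the entire past has smaller loss than $f^*$.

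Throughout, $N$ is sufficiently large, and $c,C$ are positive constants depending only on the fixed parameters. Distances in $\mathbb R^d$ are in the maximum norm. We make the usual measurability assumptions and assume that empirical minimizers exist.

Let $P$ and $P_N$ denote the true and empirical laws of $V_t$. Define the following functions of $V_t$:
$$e=X_t-f^*(W_t),\qquad \Delta=f(W_t)-f^*(W_t),\qquad \xi=-p|e|^{p-1}\operatorname{sgn}e,$$
$$g_f=|e-\Delta|^p-|e|^p,\qquad D_f=g_f-\xi\Delta .$$

**Lemma 2.1.** *Let $\Psi(t,e)=t^2(|e|+t)^{p-2}$, with $\Psi(0,e)=0$. Then $D_f\asymp\Psi(|\Delta|,e)$. Consequently,*
$$D_f\le C|\Delta|^{\bar p},\qquad \Delta^2(|e|+|\Delta|)^{2p-2}\le CD_f,\tag{2}$$
$$\mathcal E(f)=PD_f,\qquad Pg_f^2\le C\mathcal E(f).\tag{3}$$

**Proof:** The ratio $D_f/\Psi$ is homogeneous of degree zero in $(e,\Delta)$. On $|e|+|\Delta|=1$ it is positive and continuous for $\Delta\ne0$, and tends to $p(p-1)/2$ as $\Delta\to0$. Compactness gives the first claim, and (2) follows from $|e|,|\Delta|\le2$. Optimality of $f^*$ gives $\mathbb E[\xi\mid W_t]=0$, so $\mathcal E(f)=PD_f$. Finally, $|g_f|\le p(|e|+|\Delta|)^{p-1}|\Delta|$. □

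## 3. Uniform convergence results

We say that a class $\mathcal G$ has *bound $b$ and entropy $H\ge1$* if $|g|\le b$ on $\mathcal G$ and, for every probability measure $Q$, the class is covered by at most $e^H$ balls of $L_1(Q)$-radius $b/N$. We use two known results.

* A class of predictors of pseudo-dimension $v$ is covered by at most $e(v+1)(4e/\epsilon)^v$ balls of $L_1(Q)$-radius $\epsilon$ (Haussler, 1995).
* Blocks of $(V_t)$ at successive distances at least $\tau$ can be coupled with independent blocks having the same individual laws, so that each block differs from its copy with probability at most $\beta'_\tau$ (Berbee, 1979). Here $\beta'_\tau=\beta_{\tau-d}$ for $\tau>d$, and $\beta'_\tau=1$ otherwise.

The first lemma is a form of the offset symmetrization argument of Liang, Rakhlin, and Sridharan (2015).

**Lemma 3.1.** *Let $\mathcal G$ have bound $b$ and entropy $H$. Let $P_\mu$ be the empirical law of $\mu\le N$ independent draws from $P$. For $0<\lambda\le1/b$,*
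$$\mathbb E\sup_g\,[(P-P_\mu)g-\lambda Pg^2]\le CH/(\lambda\mu).$$

**Proof:** Scale so that $b=1$. Let $\mathcal K$ be either $\mathcal G$ or $\mathcal G^2=\{g^2\}$. For fixed sample points, independent fair signs $\epsilon_i$ and $0<t\le1$,
$$U(\mathcal K,t):=\mathbb E\sup_{k\in\mathcal K}\sum_i(\epsilon_ik_i-tk_i^2)\le \frac H{2t}+6 .$$
Indeed, $\exp\{2t\sum_i(\epsilon_ik_i-tk_i^2)\}$ has mean at most one, and passing to a cover changes the sum by at most 6.

With $t=\lambda/3$, the expression to be bounded equals
$$[(P-P_\mu)g-t(P+P_\mu)g^2]+t\big[\tfrac32(P_\mu-P)g^2-\tfrac12(P_\mu+P)g^2\big].$$
Symmetrize both brackets, and use $g^4\le g^2$ in the second. The expected supremum is at most $\mu^{-1}\mathbb E[2U(\mathcal G,t)+3tU(\mathcal G^2,1/3)]$. □

We now pass to mixing processes by blocking (Yu, 1994). Put $\omega(x)=x^\theta$ if $r<\infty$, and $\omega(x)=x(\log N)^{1/\kappa}$ if $r=\infty$. Let $P_I$ denote the empirical law over a set of times $I\subseteq\{1,\dots,N\}$.

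**Lemma 3.2.** *Let $\mathcal G$ have bound $b\le C$ and entropy $H$, and put $x=H/N$. Assume the mixing condition of Definition 1.*

*(i) If $|I|\ge N/4$ and $0<\epsilon\le1/b$, then*
$$\mathbb E\sup_g[(P-P_I)g-\epsilon Pg^2]\le C\omega(x)/\epsilon .$$

*(ii) If $r<\infty$, then $\mathbb E\sup_g(P-P_N)g\le Cb\,x^{\min(\theta,1/2)}$, with an extra factor $\sqrt{\log N}$ when $r=1$.*

*(iii) If $1<r<\infty$, then for each fixed $\epsilon>0$,*
$$\mathbb E\sup_g[(P-P_N)g-\epsilon Pg^2]\le C_\epsilon\, b^{2-2\theta}x^\theta .$$

**Proof:** All claims are trivial for $x>1$, so let $x\le1$.

For (i), choose $\tau$ with $\tau x+\beta'_\tau\le C\omega(x)$. If $\tau>|I|/2$, the claim is again trivial. Otherwise split $I$ into $\tau$ sets by taking every $\tau$-th element. Couple each set with an independent sample and apply Lemma 3.1. The coupling changes the supremum by at most $2b$ times the fraction of mismatches, whose mean is at most $\beta'_\tau$.

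For (ii) and (iii), take $\tau=\lceil x^{\theta-1}\rceil$, so that $\tau x+\beta'_\tau\le Cx^\theta$. Let $\Gamma(g)=\tau^{-1}\operatorname{Var}\sum_{t=1}^\tau g(V_t)$. We claim that for $0<\lambda\le1/(2b\tau)$,
$$\mathbb E\sup_g[(P-P_N)g-\lambda\Gamma(g)]\le C(x/\lambda+b\beta'_\tau).\tag{4}$$
This is trivial if $\tau>N/4$. Otherwise form $2\lfloor N/2\tau\rfloor$ consecutive blocks of length $\tau$. Discarding the remaining times costs at most $4b\tau/N$. Couple the odd blocks, and separately the even blocks, with independent ones.

The centered block means have bound $2b$ and second moment $\Gamma(g)/\tau$. They have entropy $H$, as one sees by covering $\mathcal G$ under $(\bar Q+P)/2$, where $\bar Q$ averages the coordinate marginals of the given law on blocks. Lemma 3.1 with parameter $\lambda\tau$ now gives (4).

The covariance at lag $i$ is at most $\min(Pg^2,Cb^2i^{-r})$ in absolute value. Hence $\Gamma(g)\le Cb^2\Sigma$, where $\Sigma=\sum_{i=1}^{\tau}i^{-r}$. The choice $\lambda=b^{-1}\min\{1/(2\tau),\sqrt{x/\Sigma}\}$ gives the bound $Cb(\sqrt{x\Sigma}+x^\theta)$, which proves (ii).

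If $x\ge b^2$, then (iii) follows from (ii). Otherwise let $i_0=\lceil(b^2/x)^{1-\theta}\rceil$. Then $\Gamma(g)\le2i_0Pg^2+Cb^2i_0^{1-r}$. Taking $\lambda=\min\{\epsilon/(2i_0),1/(2b\tau)\}$ in (4) gives the bound $C_\epsilon(i_0x+b^2i_0^{-r}+bx^\theta)$. Each term is at most $C_\epsilon b^{2-2\theta}x^\theta$. □

## 4. A family of mixing processes

Let $m=d+1$. A *word at* $z\in[1/2,1]^d$ is a string $(\pm z_1,\dots,\pm z_d,Y)$. The signs are fair and independent of everything else, and the *label* $Y$ satisfies $|Y|\le3/8$.

Fix an integer $\ell\ge1$ and $u_0,w_0\in[0,1/8]$. Independently at every $t\in\mathbb Z$, propose a *short* interval $[t,t+m)$ with probability $u_0/m$. Independently of this, propose a *long* interval $[t,t+m\ell)$ with probability $w_0/(m\ell)$. Accept a long proposal if it meets no other long proposal. Accept a short proposal if it meets no other proposal of either kind.

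Each short proposal carries one word. Each long proposal carries $\ell$ words at a common random location $z$. Given $z$, their labels are either independent (*fresh*) or all equal (*frozen*). Contents are independent across proposals and of the positions, and their law depends only on the kind of proposal. The process $(X_t)$ displays the contents of the accepted intervals and equals zero elsewhere.

**Lemma 4.1.** *The process is stationary and has the following properties.*

*(a) There is $c_0\in(0,1/8]$ such that the mixing condition of $\mathcal P_r$ holds whenever $u_0\le c_0$ and $w_0\le c_0\ell^{-r}$. For $r=\infty$, it holds when $\ell=1$ and $u_0,w_0\le c_0$.*

*(b) The probabilities $u$ and $w$ that $X_t$ is a label in a short or a long interval satisfy $u\asymp u_0$ and $w\asymp w_0$.*

*(c) $X_t$ is a label exactly when all coordinates of $W_t$ have modulus at least $1/2$. Otherwise $X_t$ is conditionally symmetric given the past.*

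**Proof:** The value $X_t$ is a shift-equivariant function of the short proposals starting at distance less than $2m$ from $t$ and the long ones starting at distance less than $2m\ell$. This gives stationarity.

To make $X_\tau^\infty$ independent of $X_{-\infty}^0$, resample the sites on which both depend. This changes nothing unless one of the two samples contains a proposal at those sites. Hence
$$\beta_\tau\le8u_0\mathbf 1\{\tau<4m\}+8w_0\mathbf 1\{\tau<4m\ell\},$$
which gives (a). By the union bound, long and short proposals are accepted with probabilities at least $3/4$ and $1/2$, which gives (b).

Every run of entries of modulus at least $1/2$ has length $d$ and is followed by a label. Any entry that is not a label is either zero or carries its own fair sign. This proves (c). □

Partition $[1/2,3/4]^d$ into $K=k^d$ equal cubes, and let $G$ be the set of their centers. Let $\varphi$ be smooth and supported in $(-1/8,1/8)^d$, with $0\le\varphi\le\varphi(0)=1$. For $\sigma\in\{\pm1\}^G$ put
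$$f_\sigma(x)=\delta\sum_{z\in G}\sigma_z\,\varphi\big(k(|x|-z)\big),$$
where $|x|$ is taken coordinatewise. We always use
$$k=\lceil h^{-1/s}\rceil,\qquad 0<\delta\le c_1h,\tag{5}$$
with $h\in(0,1]$ and $c_1\le1/8$ a sufficiently small constant. Then $f_\sigma\in\mathcal H$ and $h^{-\gamma}\le K\le Ch^{-\gamma}$.

Finally, let $Y^0=0$ if $p\le2$, and let $Y^0=\pm1/4$ with equal probabilities if $p>2$. By Lemma 2.1,
$$\mathbb E|Y^0-a|^p-\mathbb E|Y^0|^p\ge c|a|^{\bar p}\qquad(|a|\le2).\tag{6}$$

## 5. The best rate of structural risk minimization

For a hierarchy $(\mathcal F_n)_{n\ge1}$ of classes of predictors, put $v_n=1+\operatorname{Pdim}(\mathcal F_n)+\log n$. Let $\hat f_n$ minimize $\hat L_N$ over $\mathcal F_n$. SRM returns the $\hat f_n$ that minimizes $\hat L_N(\hat f_n)+\operatorname{pen}(n)$.

We first sharpen Theorem 6.1 of Meir (2000) for fixed $d$, with the approximation error measured relative to $f^*$. The proof is in the appendix.

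**Theorem 5.1.** *Let $\operatorname{pen}(n)=C_0\,\omega(v_n\log N/N)$, with $C_0$ a sufficiently large constant. For every hierarchy and every process in $\mathcal P_r$, the SRM estimator satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le2\inf_n\Big\{\inf_{f\in\mathcal F_n}\mathcal E(f)+\operatorname{pen}(n)\Big\}+C\omega(1/N)\log^2N .$$

Suppose that $\operatorname{Pdim}(\mathcal F_n)$ is at most $n$ up to logarithms, and that $\mathcal F_n$ approximates $\mathcal H$ uniformly within $Cn^{-1/\gamma}$. By (2), the theorem then balances $n^{-\bar p/\gamma}$ against $(n/N)^\theta$. This gives $N^{-\rho_{\rm sel}}$ up to logarithms. Both conditions hold for tensor product splines of fixed degree at least $s$ on a uniform grid of about $n$ cells, clipped to $[-1,1]$.

We now show that this exponent cannot be improved.

*Definition 2.* A hierarchy is *memorizing* if, for some $A\ge1$ and all $n$, the following hold.

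1. $\operatorname{Pdim}(\mathcal F_n)\le An(\log2n)^A$.
2. Let $S\subset[-1,1]^d$ be finite, and let each point of $S'\subseteq S$ be at distance at least $An^{-1/d}$ from the other points of $S$. Then any values in $[-1,1]$ on $S'$, together with zeros on $S\setminus S'$, are taken by some $f\in\mathcal F_n$.

The spline hierarchy is memorizing: use one B-spline for each point of $S'$. So are clipped networks with one hidden layer of $n$ ReLU units. Their pseudo-dimension is $O(n\log 2n)$ (Bartlett, Maiorov, & Meir, 1998). For the second condition, project $S$ injectively onto a line and place a narrow hat function, made of three units, at each point of $S'$. For $A\ge12$, the separation forces $|S'|\le n/3$, apart from the trivial case $|S|=1$.

**Theorem 5.2.** *Suppose that $p<2$ or $r<\infty$. For every memorizing hierarchy and all large $N$, there is a process in $\mathcal P_r$ such that, for every choice of empirical minimizers,*
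$$\mathbb E\inf_n\mathcal E(\hat f_n)\ge cN^{-\rho_{\rm sel}}(\log N)^{-A-2}.$$

The next theorem allows essentially any hierarchy and restricts the penalty instead.

**Theorem 5.3.** *Suppose that $p<2$ or $r<\infty$, and fix $a>0$. Consider any hierarchy with $0\in\mathcal F_1$, possibly depending on $N$, and any penalty such that*
$$\operatorname{pen}(n)\ge\operatorname{pen}(1)+a\min(1,v_n/N)^\theta\quad\text{whenever }v_n\ge\log^2N.\tag{7}$$
*For all large $N$, there is a process in $\mathcal P_r^0$ for which the SRM estimator satisfies $\mathbb E\,\mathcal E(\hat f)\ge cN^{-\rho_{\rm sel}}$.*

Both proofs use the same processes. In (5), take $h=N^{-\rho_{\rm sel}/\bar p}$, so that
$$(K/N)^\theta\asymp h^{\bar p}=N^{-\rho_{\rm sel}}.\tag{8}$$
Let $u_0=c_0$. Short intervals have a uniform location $z\in G$ and label $f_\sigma(z)+Y^0$. Long intervals have a frozen fair label $\pm1/4$ and a uniform location in $T$. Here $T$ is the set of centers of the $M=(k')^d$ equal cubes partitioning $[3/4,1]^d$, for some $k'\le k$. By Lemma 4.1(c), $f^*=f_\sigma$.

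Define the largest empirical improvement on the zero predictor away from $T$:
$$\Xi=\sup_f\frac1N\sum_{t:\,|W_t|\notin T}\big(|X_t|^p-|X_t-f(W_t)|^p\big).$$
The supremum is over all predictors, so $\Xi\ge0$.

**Lemma 5.1.** *(a) There is $c_2>0$ such that, for every hierarchy, some $\sigma$ satisfies $\mathcal E(f)\ge c\delta^{\bar p}$ for all $f$ in all classes with $v_n\le c_2K$.*

*(b) For every $\sigma$,*
$$\mathbb E\,\Xi\le C\delta^{\bar p}+C\big(k^{d-1}+K\mathbf 1\{p>2\}\big)\frac{\log N}N .$$

**Proof:** (a) At most $e^{c_2K}$ classes satisfy $v_n\le c_2K$. By Sauer's lemma, each has at most $(e/c_2)^{c_2K}$ sign patterns on $G$, counting zero as positive. By Hoeffding's inequality, a given pattern is within Hamming distance $K/4$ of at most a fraction $e^{-K/8}$ of all $\sigma$.

For small $c_2$, some $\sigma$ therefore differs from every pattern in at least $K/4$ places. At each such place $z$ we have $|f(z)-f_\sigma(z)|\ge\delta$ and $\mathbb P(W_t=z)\ge c/K$. Now apply (6).

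(b) The summand in $\Xi$ is $g_0-g_f$. The terms $g_0$ contribute $\mathcal E(0)\le C\delta^{\bar p}$ to the mean.

Fix a window value $x$ with $|x|\notin T$. On $\{W_t=x\}$, the variable $\xi$ is conditionally symmetric given the past. By (2), $-g_f\le-\xi\Delta-c\xi^2\Delta^2$. Since $\cosh y\le e^{y^2/2}$, successive conditioning gives
$$\mathbb E\exp\Big\{-2c\sum_{t:\,W_t=x}g_f(V_t)\Big\}\le1$$
for each value of $f(x)$. Discretizing that value with mesh $1/N$ shows that $x$ contributes at most $C\log N/N$ to the expected supremum.

At most $Ck^{d-1}$ possible windows do not precede a label, since one of their coordinates lies in a fixed set of nine values. There are $2^dK$ windows with $|x|\in G$. These contribute nothing when $p\le2$, because there $e=0$ and $g_f\ge0$. □

**Proof of Theorem 5.3:** Take $\ell=1$, $w_0=0$, $\delta=c_1h$, and $\sigma$ from Lemma 5.1(a). The residual is conditionally symmetric given the past, so the process has finite memory.

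If SRM selects a class with $v_n>c_2K$, then comparison with the zero predictor gives $\Xi\ge cah^{\bar p}$, by (7) and (8). Since $p<2$ or $\theta<1$, Lemma 5.1(b) gives
$$\mathbb E\,\Xi\le(Cc_1^{\bar p}+o(1))h^{\bar p}.$$
For small $c_1$, Markov's inequality bounds the probability of such a selection by $1/2$. Every other selection has excess loss at least $c\delta^{\bar p}$. □

**Proof of Theorem 5.2:** Choose
$$n_0=\Big\lfloor\frac K{(\log N)^{A+1}}\Big\rfloor,\quad k'=\Big\lfloor\frac{n_0^{1/d}}{8A}\Big\rfloor,\quad \ell=\lfloor(N/M)^{1-\theta}\rfloor,\quad w_0=\frac{c_0\ell M}N .$$
Lemma 4.1(a) applies, $M\asymp n_0$, and $w\asymp\ell M/N\asymp(M/N)^\theta$. Set $\delta^{\bar p}=w/\log N$, which is consistent with (5) by (8).

Take $\sigma$ from Lemma 5.1(a). For $n\le n_0$ we have $v_n\le c_2K$, and hence $\mathcal E(\hat f_n)\ge c\delta^{\bar p}$. Also, Lemma 5.1(b) gives $\mathbb E\,\Xi=o(w)$.

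Call $z\in T$ *solitary* if exactly one accepted long interval that meets the observation period has location $z$, and that interval lies inside the period. Let $B$ be the number of solitary points. Let $N_1$ count the accepted long intervals inside the period, and $N_2\ge N_1$ the long proposals that meet it.

Put $\lambda=c_0M/m$. Then $\mathbb EN_1\ge3\lambda/8$, and $N_2$ is binomial with mean at most $2\lambda$. Conditioning on the positions gives
$$\mathbb EB\ge\mathbb E[N_1(1-N_2/M)]\ge\frac{3\lambda}8-\frac{4\lambda^2+2\lambda}M\ge cM,\tag{9}$$
since $4\lambda/M\le1/4$.

Now let $n>n_0$. The windows take finitely many values, and each $x$ with $|x|\in T$ is at distance at least $1/(8k')\ge An^{-1/d}$ from the others. So some $f^\dagger\in\mathcal F_n$ minimizes the empirical loss separately at each such $x$ and vanishes at all other window values. Since $\hat L_N(\hat f_n)\le\hat L_N(f^\dagger)$,
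$$\sum_{x:\,|x|\in T}\ \frac1N\sum_{t:\,W_t=x}\big(|X_t-\hat f_n(x)|^p-|X_t-f^\dagger(x)|^p\big)\le\Xi,\tag{10}$$
and each term of the outer sum is nonnegative.

For a solitary $z$, some window $x$ with $|x|=z$ occurs at least $\ell/2^d$ times, always followed by the same label $\pm1/4$. If $|\hat f_n(x)|\le1/8$, this window contributes at least $c\ell/N\ge c'w/M$ to (10). Otherwise it contributes at least $cw/M$ to $\mathcal E(\hat f_n)$, because $f^*(x)=0$. Hence, simultaneously for all $n>n_0$,
$$\mathcal E(\hat f_n)\ge Z:=(cwB/M-C\Xi)_+ .$$
We have $Z\le Cw$, and $\mathbb EZ\ge cw$ by (9). Therefore
$$\mathbb E\inf_n\mathcal E(\hat f_n)\ge\mathbb E\min(c\delta^{\bar p},Z)\ge c\,\frac{\delta^{\bar p}}w\,\mathbb EZ\ge c\delta^{\bar p}.$$
The claim follows from (8). □

*Remark 1.* Condition (7) holds for Meir's penalty on a fixed hierarchy, when his covering numbers are replaced by their pseudo-dimension bounds. The penalty difference is then at least $c\sqrt{v_n/\mu_N}$, where his number of blocks satisfies $\mu_N\le CN^\theta$. For $r=\infty$, condition (7) also covers penalties proportional to $v_n/N$ with any constant.

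*Remark 2.* Lemma 5.1(a) is a version of the pseudo-dimension width argument of Maiorov and Ratsaby (1999). Birgé and Massart (1993) showed that empirical minimization over a single large class can be suboptimal, for which sieves are the usual remedy. Kearns et al. (1997) exhibited limitations of penalty rules in classification that cross-validation avoids. Theorem 5.2 applies to sieves, and to every selection rule. It does not conflict with the positive results of Baraud, Comte, and Viennet (2001) for penalized least squares, which assume bounds on the design density.

## 6. Minimax rates

In this section, $(\mathcal P,\nu)$ stands for either $(\mathcal P_r,\max(2,1/\theta))$ or $(\mathcal P_r^0,2)$.

**Theorem 6.1.** *Every estimator satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\ge cN^{-\rho(\nu)}$.*

**Proof:** We use Assouad's method on the processes of Section 4. All locations are uniform on $G$, $\delta=c_1h$, and $w_0=c_0\ell^{-r}$ (equal to $c_0$ when $\ell=1$). There are two kinds of label. An *anchor* has the law of $Y^0$. A *signal* at $z$ equals $\pm\sigma_z/4$ with probabilities $(1\pm\eta)/2$.

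| Case | $h$ | $\ell$ | Labels in long intervals |
|---|---|---|---|
| 1 | $1$ | $\lceil N^{1-\theta}\rceil$ | fresh signals |
| 2 | $N^{-1/(2+\gamma)}$ | $1$ | signals |
| 3 | $N^{-1/(2(\bar p-1)+\gamma)}$ | $1$ | anchor or signal, by a fair coin |
| 4 | $N^{-1/((\bar p-1)/\theta+\gamma)}$ | $\lceil h^{-(\bar p-1)/r}\rceil$ | frozen signals |

Cases 1 and 4 are used only for $r<\infty$. In Cases 1–3, take $u_0=0$. In Case 4, take $u_0=c_0$ and put anchors in the short intervals. In this proof, $u$ and $w$ denote the probabilities that $X_t$ is an anchor and a signal. This differs from Lemma 4.1(b) only in Case 3, where $u=w\asymp1$.

For a signal $Y$ with $\sigma_z=1$, let
$$F(a)=u\,\mathbb E|Y^0-a|^p+w\,\mathbb E|Y-a|^p .$$
At $\eta=0$ we have $0<F'(\delta)\le C(u\delta^{\bar p-1}+w\delta)$. Moreover, $F'(\delta)$ is affine in $\eta$ with slope at most $-cw$. So $F'(\delta)=0$ for some
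$$0<\eta\le C(\delta+\delta^{\bar p-1}u/w).\tag{11}$$
In all four cases this is at most $1/2$ if $c_1$ is small. With this choice, $f^*=f_\sigma$. In Cases 1–3, the law of a label given the past depends only on its location, so the process has finite memory.

A location $z$ contributes $K^{-1}2^{-d}\sum_{|x|=z}[F(\sigma_zf(x))-F(\delta)]$ to $\mathcal E(f)$. By convexity and Lemma 2.1, the sum of these contributions for $\sigma_z=1$ and $\sigma_z=-1$ is at least
$$\frac2K\,[F(0)-F(\delta)]\ge \frac cK\,(u\delta^{\bar p}+w\delta^2).\tag{12}$$

Next, flipping $\sigma_z$ changes the law of the sample by at most $1/2$ in total variation. In Cases 1 and 4 we have $N\le K\ell^{1+r}$. The probability that a long proposal at $z$ meets the observation period is then at most $c_0(N\ell^{-1-r}+1)/K\le2c_0$. In Cases 2 and 3, the Kullback–Leibler divergence is at most $CN\eta^2/K$. By (11), this is as small as we wish for small $c_1$, and Pinsker's inequality applies.

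Averaging over $\sigma$ and summing (12) over $z$ bounds the risk below by $c(u\delta^{\bar p}+w\delta^2)$. In the four cases this is at least a constant times $N^{-\theta}$, $h^2$, $h^{\bar p}$ and $h^{\bar p}$, respectively. These give all the required entries of (1). □

We now construct a matching estimator. Let $\mathcal G_1,\mathcal G_2,\dots$ be classes of predictors. The *clipped class* $\mathcal M_J$ consists of all functions $f_J$ obtained from
$$f_0=0,\qquad f_j=\operatorname{median}\big(f_{j-1}-3\cdot2^{-j},\ q_j,\ f_{j-1}+3\cdot2^{-j}\big),\qquad q_j\in\mathcal G_j .\tag{13}$$
Thus the $j$-th approximation may correct its predecessor by at most $3\cdot2^{-j}$. Building a chaining decomposition into the estimator has a precedent in online regression (Gaillard & Gerchinovitz, 2015).

For $1\le\Lambda\le\sqrt N$, put
$$\bar N=N/\Lambda,\qquad J=\Big\lfloor\frac{\log_2\bar N}{(\bar p-1)\nu+\gamma}\Big\rfloor .$$

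*Assumption 6.1.* For $j\le J$, every member of $\mathcal H$ is uniformly within $2^{-j}$ of a member of $\mathcal G_j$, and
$$\min\{\log|\mathcal G_j|,\ \operatorname{Pdim}(\mathcal G_j)\log N\}\le\Lambda2^{j\gamma}.$$
If $\mathcal P=\mathcal P_r^0$ and $r\le1$, we require this bound for $\log|\mathcal G_j|$ itself.

**Theorem 6.2.** *Under Assumption 6.1, a minimizer $\hat f$ of $\hat L_N$ over $\mathcal M_J$ satisfies*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\le C\bar N^{-\rho(\nu)},$$
*with an extra factor $\log^2N$ in the boundary cases $r=1$, $\gamma=\nu$ or $r\gamma=2$.*

The proof is in the appendix. The class $\mathcal H$ has uniform $\epsilon$-nets of cardinality at most $\exp(C\epsilon^{-\gamma})$ (Kolmogorov & Tikhomirov, 1961), so $\Lambda$ may be taken constant.

**Corollary 6.1.** *The minimax excess loss over $\mathcal P$ has exact order $N^{-\rho(\nu)}$ outside the boundary cases. In those cases it has this order up to a factor $\log^2N$.*

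**Corollary 6.2.** *Given $p$ and $d$, a single estimator attains $N^{-\rho(\nu)}$ up to logarithms on all the classes $\mathcal P_r$ and $\mathcal P_r^0$, whatever the smoothness and mixing parameters. For the classes $\mathcal P_r^0$, there is such an estimator that also chooses its own memory size and is not given $d$.*

**Proof:** Index candidates by integers $D\le\log N$, $J\le\log^2N$ and $k_1,\dots,k_J\le N$. Let $\mathcal G_j$ be a minimal uniform $2^{-j-1}$-net of the predictors that are polynomials of degree at most $D$ on each of $k_j^d$ equal cubes. Fit each clipped class on the first third of the sample. Select the fit with the least loss on the last third.

By Taylor approximation and a volume bound, the candidate with $D=\lceil s\rceil$, $k_j=\lceil C2^{j/s}\rceil$ and the prescribed $J$ satisfies Assumption 6.1 with $\Lambda=C\log N$.

The first and last thirds can be made independent at a cost of $C\beta_{\lfloor N/4\rfloor}$. There are at most $\exp(C\log^3N)$ candidates. By (3) and Lemma 3.2(i), the risk of the selected fit is at most twice that of any fixed candidate, plus $N^{-\theta}$ times a power of $\log N$.

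If $d$ is unknown, include every memory size up to $\log N$. Under finite memory, $f^*$ is optimal among all these predictors, so (3) still holds. The longer windows add only $\log N$ to the spacing $\tau$ in Lemma 3.2(i). □

*Remark 3.* Three consequences of (1) are worth noting.

* Algebraic mixing leaves the minimax exponent unchanged once $r\ge\max(1,2s/d)$, although it always lowers $\rho_{\rm sel}$.
* For $p<2$ and $s<d/2$, the classical exponent $2s/(2s+d)$ is unattainable even for finitely dependent processes.
* The exponents for $\mathcal P_r$ and $\mathcal P_r^0$ differ exactly when $r<1$ and $d/s>1+1/r$. In that range, misspecifying the memory slows the estimation of $f^*$ itself.

*Remark 4.* For independent data and square loss, the exponent $2/(2+\gamma)$ goes back to Stone (1982). Rakhlin, Sridharan, and Tsybakov (2017) obtain it without design assumptions for all $\gamma$. Vijaykumar (2021) proves entropy-based fast rates for every $p>1$ with independent data.

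Under algebraic $\beta$-mixing, Deb and Mukherjee (2024) bound uniform deviations over classes of sup-norm entropy $\epsilon^{-\gamma}$ by $N^{-\min(1/2,\theta,1/\gamma)}$, away from boundary cases. Their general localization results also assume $\rho$-mixing. Our exponent is strictly larger than this one when $\gamma>\max(2,1/\theta)$, and also when $r>1$ and $\gamma<2$. Like them, and like Doukhan, Massart, and Rio (1995), we let the block length depend on the scale. That martingale noise can avoid a loss of effective sample size was shown for least squares by Ziemann and Tu (2022), under a hypercontractivity condition.

## 7. Concluding remarks

Over the Hölder classes $\mathcal P_r$, the rate in Meir (2000) can be improved to $N^{-\rho_{\rm sel}}$, up to logarithms, by changing the penalty. Unless $p\ge2$ and the mixing is exponential, a polynomial gap to the minimax rate remains. For memorizing hierarchies, no selection among empirical minimizers closes it. Clipping does, and hold-out selection removes the need to know the mixing coefficients.

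Our lower bounds carry over to any larger smoothness class, including Sobolev balls, but the upper bounds rely on uniform approximation. The examples have discrete marginals, and density assumptions may change the exponents. We have not treated $p=1$, unbounded processes, or the computational cost of minimizing over a clipped class.

## Appendix

**Proof of Theorem 5.1:** Let
$$\Omega=\sup_n\sup_{f\in\mathcal F_n}\big[\tfrac12\mathcal E(f)-P_Ng_f-\operatorname{pen}(n)\big]_+ .$$
For any fixed $f\in\mathcal F_n$, the definition of SRM gives $\frac12\mathcal E(\hat f)\le P_Ng_f+\operatorname{pen}(n)+\Omega$. It therefore suffices to show that $\mathbb E\,\Omega\le C\omega(1/N)\log^2N$. For large $C_0$, classes with $v_n>N$ contribute nothing to $\Omega$.

Let $v\in[1,2N]$ and $y\in[1/N,2^{p+1}]$ be powers of two. Put $\omega_v=\omega(v\log N/N)$ and
$$\mathcal G=\{0\}\cup\{g_f:\ f\in\mathcal F_n,\ v_n\le v,\ \mathcal E(f)\le y\}.$$
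At most $e^v$ classes are involved, so $\mathcal G$ has entropy $Cv\log N$.

Choose $\tau$ with $\tau/N+\beta'_\tau\le C\omega(1/N)$. Form $2\mu$ blocks of length $\tau$, where $\mu=\lfloor N/2\tau\rfloor$. Let $I$ be the union of the odd blocks or of the even blocks, and let $Z_I=\sup_{\mathcal G}(P-P_I)g$. By (3) and Lemma 3.2(i),
$$\mathbb EZ_I\le y/8+C\omega_v .$$
Let $\tilde Z$ be the same supremum for the coupled independent blocks. Then $\mathbb E|Z_I-\tilde Z|\le C\beta'_\tau$.

We use the following variance inequality (Boucheron, Lugosi, & Massart, 2013, Chapter 11). If $S$ is a supremum of sums of $\mu$ i.i.d. centered variables, each bounded by one and with variance at most $\sigma^2$, then $\operatorname{Var}S\le2\mathbb ES+\mu\sigma^2$.

Our block means have variance at most $Pg^2\le Cy$, so $\operatorname{Var}\tilde Z\le C(y+\omega_v)/\mu$. Apply $(a-t)_+\le a^2/(4t)$ with $a=\tilde Z-\mathbb E\tilde Z$ and $t=(y+\omega_v)/8$. Undo the coupling, and average over the two choices of $I$. This gives, for a constant $C_1$,
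$$\mathbb E\Big[\sup_{\mathcal G}(P-P_N)g-y/4-C_1\omega_v\Big]_+\le C\omega(1/N).$$

Every $g_f$ with $f\in\mathcal F_n$ and $v_n\le N$ belongs to such a class with $v\le2v_n$ and $y\le2\max(\mathcal E(f),1/N)$. Take $C_0\ge2C_1$ and sum over the $O(\log^2N)$ pairs $(v,y)$. □

**Proof of Theorem 6.2:** Exponential mixing implies algebraic mixing with any $r>\max(1,2/\gamma)$, which gives the same exponent. So assume $r<\infty$.

Put $\delta_j=2^{-j}$ and $x_j=2^{j\gamma}/\bar N$. The choice of $J$ gives
$$x_J\asymp\delta_J^{(\bar p-1)\nu},\qquad \delta_Jx_J^{1/\nu}\asymp\delta_J^{\bar p}\le C\bar N^{-\rho(\nu)}.\tag{14}$$
If $\|q_j-f^*\|_\infty\le\delta_j$ for all $j$, no clipping occurs in (13). Comparing $\hat f$ with this element of $\mathcal M_J$ and using (2) gives
$$\mathbb E\,P_Ng_{\hat f}\le C\delta_J^{\bar p}.\tag{15}$$

*Step 1: decomposition into layers.* For a sequence (13) ending in $f=f_J$, define
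$$\Delta_j=\operatorname{sgn}(f_j-f^*)\,\big(|f_j-f^*|-3\delta_j\big)_+\quad(0\le j\le J),\qquad \Delta_{J+1}=f-f^*.$$
From step $j-1$ to step $j\le J$, the threshold drops by $3\delta_j$, while $f_j$ moves by at most $3\delta_j$. The last step only removes the threshold. Hence, at every point, the sequence $0=\Delta_0,\dots,\Delta_{J+1}$ is monotone, and $|\Delta_j-\Delta_{j-1}|\le6\delta_j$.

Let $g^{(j)}=g_{f^*+\Delta_j}-g_{f^*+\Delta_{j-1}}$. These functions sum to $g_f$. By monotonicity,
$$\sum_j|g^{(j)}|\le p(|e|+|\Delta|)^{p-1}|\Delta| .$$
By (2), there is therefore a constant $\epsilon>0$ with $\epsilon\sum_jP(g^{(j)})^2\le\mathcal E(f)/2$. Together with (15), this yields
$$\tfrac12\mathbb E\,\mathcal E(\hat f)\le C\delta_J^{\bar p}+\sum_{j=1}^{J+1}S_j,\qquad S_j=\mathbb E\sup\big[(P-P_N)g^{(j)}-\epsilon P(g^{(j)})^2\big],$$
where the suprema are over all sequences (13).

The function $g^{(j)}$ is bounded by $C\delta_j$. It is a $C$-Lipschitz function of $(q_i(W_t))_{i\le\min(j,J)}$ in the maximum norm. Covering each $\mathcal G_i$ at radius $c\delta_J/(JN)\ge N^{-C}$ shows that the class of all $g^{(j)}$ has entropy $C\Lambda2^{j\gamma}=CNx_j$.

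*Step 2: the class $\mathcal P_r$.* Lemma 3.2(ii) gives $S_j\le C\delta_jx_j^{1/\nu}$. These bounds form a geometric progression. For $\gamma\ne\nu$, their sum is at most $C(\bar N^{-1/\nu}+\delta_J^{\bar p})$, by (14). This suffices if $r\le1$ or $\gamma\ge2$, because then $\rho(\nu)\le1/\nu$.

Suppose instead that $r>1$ and $\gamma<2$, and put $h=\bar N^{-1/(2+\gamma)}$. The preceding bounds sum to at most $Ch^2$ over the levels with $\delta_j<h$. At the other levels, Lemma 3.2(iii) gives $S_j\le C\delta_j^{2-2\theta}x_j^\theta$. This is a geometric progression with end terms of orders $\bar N^{-\theta}$ and $h^2$, and its ratio differs from one unless $r\gamma=2$. The claim follows.

In the boundary cases we lose at most a factor $CJ\sqrt{\log N}$. This step also covers $\mathcal P_r^0$ for $r>1$.

*Step 3: the class $\mathcal P_r^0$ with $r\le1$.* Now $\nu=2$, the classes are finite, and the variables $\xi(V_t)$ are bounded martingale differences. Write
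$$D_{\hat f}=g_{\hat f}+\xi f^*-\sum_{j=1}^J\xi\,(f_j-f_{j-1}),$$
where $(f_j)$ is a sequence (13) ending in $\hat f$. The term $P_N(\xi f^*)$ has mean zero. Azuma's inequality and a union bound at each level give
$$\mathbb E\,P_ND_{\hat f}\le C\delta_J^{\bar p}+C\sum_j\delta_j\sqrt{x_j}\le C(\bar N^{-1/2}+\delta_J^{\bar p}),\tag{16}$$
with an extra factor $J$ if $\gamma=2$.

To pass from $P_N$ to $P$, define $\chi_j=\Psi(\delta_j,e)\mathbf 1\{|f_j-f^*|>4\delta_j\}$. Since $\|f-f_j\|_\infty\le3\delta_j$, the indicator is zero when $|\Delta|\le\delta_j$ and one when $|\Delta|>7\delta_j$. Also, $\Psi(t,e)/t^{\bar p}$ is nondecreasing in $t$, and $\Psi(t,e)/t^{\max(p,2)}$ is nonincreasing. It follows that
$$c\sum_{j=1}^J\chi_j\le D_f\le C\sum_{j=1}^J\chi_j+C\delta_J^{\bar p}.\tag{17}$$
The left inequality sums a geometric series over the levels with $\delta_j<|\Delta|$. The right one follows from (2) if $|\Delta|\le7\delta_J$. Otherwise it follows from the level with $7\delta_j<|\Delta|\le14\delta_j$.

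We have $0\le\chi_j\le b_j:=C\delta_j^{\bar p}$, and there are at most $e^{CNx_j}$ functions $\chi_j$. Lemma 3.2(i) with $\epsilon=1/(2b_j)$ gives
$$\mathbb E\sup\big[\tfrac12P\chi_j-P_N\chi_j\big]\le C\delta_j^{\bar p}x_j^\theta .$$
Combining this with (3), (16) and (17), we obtain
$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\bar N^{-1/2}+\delta_J^{\bar p}+\sum_{j=1}^J\delta_j^{\bar p}x_j^\theta\Big).$$
If the last progression is strictly decreasing, its sum is $O(\bar N^{-\theta})$. Otherwise its sum is at most $J\delta_J^{\bar p}x_J^\theta$, which is $O(\delta_J^{\bar p})$ by (14). Since $\theta\le1/2$, the result is $O(\bar N^{-\rho(2)})$. □
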